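# Lower Bounds for the Dual Proximal Gradient Method in Sparse Covariance Estimation: Treewidth and a Cubic Slowdown

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse positive definite covariance estimates can be computed by a dual proximal gradient method, which Li and Zhao proved to be linearly convergent. We study how far this guarantee can be improved for a constant step size $\alpha\in(0,1]$. Let $\tau$ be the barrier weight, $\lambda_1\le\dots\le\lambda_d$ the eigenvalues of the estimator, and $h(x)=x^2/(x^2+\tau)$. Let $w$ be the treewidth of the graph of active dual constraints, which is the support of the estimator under strict complementarity. On every instance for which this graph is not complete, the worst-case local contraction factor lies between $1-\alpha h(\lambda_{w+2})$ and $1-\alpha h(\lambda_1)$. If the diagonal may be penalized, the index $w+2$ is the smallest possible for every such chordal graph. We also bound whole trajectories that start near the clipped sample covariance. If the thresholded data are bounded and banded and the diagonal is unpenalized, the dual gap per variable is $O(t^{-2/3})$, uniformly in $d$ and $\tau\le1$. This rate is attained, with high probability, on $O(\log d)$ Gaussian samples from one well-conditioned model with a fixed threshold. In that model, for small $\tau$ and $d\ge1/\tau$, the method needs $\Omega(\tau^{-3})$ iterations to approximate the inverse of the estimator, and this is tight for $d\le 2/\tau$.**

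## I. Introduction

Covariance matrices and their inverses are the input to portfolio selection, beamforming and discriminant analysis. When the dimension $d$ exceeds the sample size, the sample covariance $S$ is unreliable, and a standard remedy is to threshold its entries [1]. Thresholding can destroy positive definiteness. Rothman [2] restored it with a logarithmic barrier, which leads to

$$\min_{\Sigma\succ0}\quad \tfrac12\|\Sigma-S\|_{\mathrm F}^2-\tau\log\det\Sigma+\|W\circ\Sigma\|_1, \tag{1}$$

where $\tau>0$ and $W$ is a symmetric non-negative weight matrix.

Li and Zhao [3] (see also [4]) solve Problem (1) by LAL-ADM, a form of Tseng's alternating minimization [5] that amounts to proximal gradient ascent on the dual. Assuming that the primal iterates have eigenvalues in $[a,b]$, they prove that each step of size $\alpha\le1$ contracts the dual error by $1-\alpha a^2/(b^2+\tau)$. Similar analyses exist for the graphical lasso [6], [7]. When the barrier is needed, $a$ is of order $\tau$ or smaller, so at the usual value $\tau=10^{-4}$ this factor is extremely close to one. Yet the experiments in [3] finish in a few dozen iterations. The dependence on $a$ might therefore be an artifact of the proof. To our knowledge, no lower bound for this algorithm has been published.

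We show that the dependence is real, and that sparsity of the solution causes it. Our first result holds for every instance with an inactive off-diagonal dual constraint. In a local rate bound, the smallest eigenvalue of the estimator can be replaced at best by the $(w+2)$-th smallest, where $w$ is the treewidth of the graph of active constraints (Theorem 3). For a given graph and general weights, we locate the optimal index between two known graph parameters, and we determine it for chordal graphs (Corollary 5).

Our second result concerns the trajectory from a natural starting point. For bounded banded data with unpenalized diagonal, we prove an $O(t^{-2/3})$ bound on the dual gap per variable, together with a limit on how fast the inverse iterate can grow (Theorem 7). Both hold uniformly in $d$ and $\tau\le1$. In an explicit moving-average model with a fixed threshold, the rate $t^{-2/3}$ is sharp for a number of iterations of order $\min\{d,1/\tau\}^3$, and the sparse iterate is repeatedly indefinite during that time (Theorem 9).

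Several earlier ideas enter the proofs. Degeneracy is known to affect first-order methods for conic programs [8], [9], and Laurent and Varvitsiotis [10] identified nondegeneracy of sparse semidefinite matrices with the Strong Arnold Property. The corank of matrices with this property is bounded in terms of treewidth [11]–[13]. Theorem 3 is a quantitative counterpart of that bound, and its proof uses the bramble argument of Seymour and Thomas [14]. Tapering is a standard tool in covariance estimation [15]; we apply it to the dual solution. The general $O(1/t)$ bound on the dual gap [16] and the rates for Dykstra-type methods in [17] have instance-dependent constants, and do not give these results.

## II. The Algorithm and Its Local Rate

Throughout, $0<\alpha\le1$ and $\|\cdot\|$ is the Frobenius norm. We write $\mathcal P_W$ for clipping to the box $\{|\Gamma_{ij}|\le W_{ij}\}$ and $\mathcal S_W=\mathrm{Id}-\mathcal P_W$ for soft thresholding. Let

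$$f(\Sigma)=\tfrac12\|\Sigma-S\|^2-\tau\log\det\Sigma,\qquad g(\Gamma)=\min_{\Sigma}\{f(\Sigma)+\langle\Gamma,\Sigma\rangle\}.$$

The dual of Problem (1) maximizes $g$ over the box. The function $g$ is concave and $1$-smooth, and its gradient is the minimizer $\Sigma=\Sigma(\Gamma)$. With $Z=\tau\Sigma^{-1}$, this minimizer is characterized by

$$\Sigma-Z=S-\Gamma. \tag{2}$$

Equivalently, $Z=\mathcal J_\tau(\Gamma-S)$, where $\mathcal J_\tau(x)=(x+\sqrt{x^2+4\tau})/2$ acts on eigenvalues. The algorithm of [3] is

$$\Gamma_{t+1}=\mathcal P_W(\Gamma_t+\alpha\Sigma_t),\qquad \Psi_t=\Sigma_t-\tfrac1\alpha(\Gamma_{t+1}-\Gamma_t). \tag{3}$$

Here $\Sigma_t=\Sigma(\Gamma_t)$ is the positive definite iterate, and $\Psi_t=\mathcal S_{W/\alpha}(\Sigma_t+\Gamma_t/\alpha)$ is the sparse one. We count from an iterate that lies in the box, so $\Gamma_0$ is feasible. The optimality conditions are

$$\Sigma_\star=\mathcal S_W(S+Z_\star),\qquad \Gamma_\star=\mathcal P_W(S+Z_\star). \tag{4}$$

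In particular, $\Gamma_{\star,ij}=W_{ij}\operatorname{sgn}(\Sigma_{\star,ij})$ on the support of $\Sigma_\star$.

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\Sigma_\star$, and put

$$h(x)=\frac{x^2}{x^2+\tau},\qquad E_t=\Gamma_t-\Gamma_\star,\qquad \delta_t=g(\Gamma_\star)-g(\Gamma_t).$$

Since $\langle\Gamma_\star,\Sigma_\star\rangle\ge\langle\Gamma_t,\Sigma_\star\rangle$ and $\Gamma_t=-\nabla f(\Sigma_t)$, the gap $\delta_t$ dominates the Bregman divergence of $f$:

$$\delta_t\ge\tfrac12\|\Sigma_t-\Sigma_\star\|^2+\tau\left[\operatorname{tr}(\Sigma_t^{-1}\Sigma_\star)-d-\log\det(\Sigma_t^{-1}\Sigma_\star)\right]. \tag{5}$$

We first give a version of [3, Theorem 2] that needs no assumption on the iterates. It is the upper bound against which the lower bounds are measured.

**Lemma 1.** *For all $t$, $\|Z_t-Z_\star\|\le\|E_t\|$ and $\|\Sigma_t-\Sigma_\star\|\le\|E_t\|$. Moreover, for $0<\varepsilon<1$, we have $\|E_t\|\le\varepsilon\|E_0\|$ whenever*

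$$\alpha t\ge\frac{\log(1/\varepsilon)}{h(\lambda_1)}+\frac{\|E_0\|}{\lambda_1}.$$

*Proof:* Let $\mathcal H_t$ be the inverse of the map $X\mapsto X+\tau\Sigma_t^{-1}X\Sigma_\star^{-1}$ on $\mathbb R^{d\times d}$. Subtracting two instances of (2) gives

$$\Sigma_t-\Sigma_\star=-\mathcal H_tE_t,\qquad Z_t-Z_\star=(\mathrm{Id}-\mathcal H_t)E_t. \tag{6}$$

The operator $\mathcal H_t$ is self-adjoint, with eigenvalues in $[(1+\|Z_t\|_2/\lambda_1)^{-1},1)$. This proves the first claim.

Put $e_t=\|E_t\|$. As $\mathcal J_\tau$ is increasing and $1$-Lipschitz, Weyl's inequality gives $\|Z_t\|_2\le\tau/\lambda_1+e_t$. Since $\Gamma_\star$ is a fixed point of (3) and $\mathcal P_W$ is nonexpansive,

$$e_{t+1}\le\|(\mathrm{Id}-\alpha\mathcal H_t)E_t\|\le\left(1-\frac{\alpha}{1/h(\lambda_1)+e_t/\lambda_1}\right)e_t .$$

Hence $(\log e_t)/h(\lambda_1)+e_t/\lambda_1$ decreases by at least $\alpha$ in each step, until $e_t=0$. ∎

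The *active graph* $G$ has vertices $1,\dots,d$ and an edge $\{i,j\}$, $i\neq j$, whenever $|\Gamma_{\star,ij}|=W_{ij}$. It contains the support graph of $\Sigma_\star$, and equals it under strict complementarity. We assume in this section and the next that $G$ is not complete.

Let $\mathcal K$ be the cone of symmetric matrices $X$ such that

- $X_{ij}=0$ if $\Sigma_{\star,ij}\ne0$ or $W_{ij}=0$;
- $X_{ij}\Gamma_{\star,ij}\le0$ if $|\Gamma_{\star,ij}|=W_{ij}$.

This cone contains the nonzero subspace $\mathcal N$ of symmetric matrices that vanish on the diagonal and on the edges of $G$. Let $\mathcal H$ be the inverse of $X\mapsto X+\tau\Sigma_\star^{-1}X\Sigma_\star^{-1}$, and define

$$\gamma=\min\{\langle X,\mathcal HX\rangle: X\in\mathcal K,\ \|X\|=1\}.$$

The next lemma shows that $1-\alpha\gamma$ is exactly the worst-case local contraction factor.

**Lemma 2.** *Every trajectory satisfies $\|E_{t+1}\|\le(1-\alpha\gamma+o(1))\|E_t\|$ as $t\to\infty$. If $0<\eta<1-\alpha\gamma$, then no bound $\|\Sigma_t-\Sigma_\star\|\le C\eta^t\|E_0\|$ holds for all $t$ and all feasible $\Gamma_0$ in a neighborhood of $\Gamma_\star$. The same is true with $\|E_t\|$ on the left.*

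*Proof:* Put $\mathcal A=\mathrm{Id}-\alpha\mathcal H\succ0$. An entrywise check shows that $\mathcal P_W(\Gamma_\star+\alpha\Sigma_\star+Y)=\Gamma_\star+\mathcal P_{\mathcal K}(Y)$ for all small symmetric $Y$, where $\mathcal P_{\mathcal K}$ is the projection onto $\mathcal K$. By (6), for small $E_t$,

$$E_{t+1}\in\mathcal K,\qquad E_{t+1}=\mathcal P_{\mathcal K}(\mathcal AE_t)+o(\|E_t\|).$$

For $E\in\mathcal K$, the Cauchy–Schwarz inequality for $\mathcal A$ gives

$$\|\mathcal P_{\mathcal K}(\mathcal AE)\|=\max_{Y\in\mathcal K,\,\|Y\|\le1}\langle Y,\mathcal AE\rangle\le(1-\alpha\gamma)\|E\|.$$

Since $E_t\to0$ by Lemma 1, the first claim follows.

Now let $X$ attain $\gamma$. Then $\langle X,\mathcal P_{\mathcal K}(\mathcal AX)\rangle\ge\langle X,\mathcal AX\rangle=1-\alpha\gamma$, so the last display forces $\mathcal P_{\mathcal K}(\mathcal AX)=(1-\alpha\gamma)X$. The point $\Gamma_0=\Gamma_\star+sX$ is feasible for small $s>0$. For each fixed $t$ it yields $E_t=s(1-\alpha\gamma)^tX+o(s)$, and hence

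$$\|\Sigma_t-\Sigma_\star\|\ge s\gamma(1-\alpha\gamma)^t-o(s).$$

Let $s\to0$ and then $t\to\infty$. The statement for $\|E_t\|$ follows from Lemma 1. ∎

## III. A Treewidth Lower Bound

In this section, we bound $\gamma$ using only the spectrum of $\Sigma_\star$ and the graph $G$. Besides the treewidth $\operatorname{tw}(G)$, two parameters appear.

- The *Gram dimension* $\operatorname{gd}(G)$ is the least $r$ such that every positive semidefinite matrix agrees, on the diagonal and the edges of $G$, with a positive semidefinite matrix of rank at most $r$.
- The parameter $\nu^=(G)$ is the largest corank of a matrix $M\succeq0$ that vanishes on the non-edges of $G$ and has the *Strong Arnold Property*: $MX\ne0$ for all nonzero $X\in\mathcal N$.

It is known that $\nu^=(G)\le\operatorname{gd}(G)\le\operatorname{tw}(G)+1$, and that $\nu^=$ is minor-monotone and unbounded on planar graphs [11]–[13]. Since $G$ is not complete, $\operatorname{tw}(G)+2\le d$.

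**Theorem 3.** *For every instance whose active graph $G$ is not complete,*

$$h(\lambda_1)\le\gamma\le h(\lambda_{\operatorname{tw}(G)+2}).$$

*In addition, $\gamma\le h(\lambda_k)$ for every $k\le d$ with $k(k+1)/2>d+|E(G)|$, and $\gamma\le k(k+1)\,h(\lambda_k)$ for $k=\operatorname{gd}(G)+1$.*

*Proof:* The eigenvalues of $\mathcal H$ are $\lambda_i\lambda_j/(\lambda_i\lambda_j+\tau)$, so $\gamma\ge h(\lambda_1)$. Expand a nonzero $X\in\mathcal N$ in an orthonormal eigenbasis $v_1,\dots,v_d$ of $\Sigma_\star$. Jensen's inequality for the concave function $y\mapsto y/(y+\tau)$ gives

$$\gamma\le h\left(\frac{\|\Sigma_\star^{1/2}X\Sigma_\star^{1/2}\|}{\|X\|}\right). \tag{7}$$

It remains to choose $X$.

*a) Treewidth:* Put $w=\operatorname{tw}(G)$. Call a vertex set *low* if it is connected in $G$ and its principal submatrix of $\Sigma_\star$ has an eigenvalue at most $\lambda_{w+2}$. Fix a tree decomposition of $G$ with bags of size at most $w+1$.

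Delete the rows and columns of one bag from $\Sigma_\star$. By Cauchy interlacing, the remaining matrix has an eigenvalue at most $\lambda_{w+2}$. It is block diagonal along the components of the remaining graph, so one of these components is low. Thus every bag misses some low set.

The bags that meet a given connected set form a subtree. If two connected sets intersect or are joined by an edge, their subtrees intersect. If this held for every pair of low sets, the Helly property of subtrees would give a bag that meets all low sets, which is impossible. Hence there are two disjoint low sets with no edge between them.

Choose unit vectors $u,v$ supported on these sets with $u^\top\Sigma_\star u\le\lambda_{w+2}$ and $v^\top\Sigma_\star v\le\lambda_{w+2}$. Then $u^\top v=u^\top\Sigma_\star v=0$. The matrix $X=(uv^\top+vu^\top)/\sqrt2$ lies in $\mathcal N$, has norm one, and satisfies

$$\|\Sigma_\star^{1/2}X\Sigma_\star^{1/2}\|^2=(u^\top\Sigma_\star u)(v^\top\Sigma_\star v)\le\lambda_{w+2}^2 .$$

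*b) Edge count:* The symmetric matrices with range in $\operatorname{span}(v_1,\dots,v_k)$ form a space of dimension $k(k+1)/2$, while $\mathcal N$ has codimension $d+|E(G)|$. A nonzero $X$ in the intersection makes the ratio in (7) at most $\lambda_k$.

*c) Gram dimension:* Let $Y_0=\sum_{i\le k}v_iv_i^\top/\lambda_i$. There is $Y\succeq0$ of rank less than $k$ with $X=Y_0-Y\in\mathcal N$. Some unit vector in $\operatorname{span}(v_1,\dots,v_k)$ lies in the kernel of $Y$, so $\|X\|\ge1/\lambda_k$.

Since $\Sigma_\star$ is orthogonal to $\mathcal N$, we have $\operatorname{tr}(\Sigma_\star Y)=\operatorname{tr}(\Sigma_\star Y_0)=k$. Thus $\Sigma_\star^{1/2}X\Sigma_\star^{1/2}$ is a rank-$k$ projector minus a positive semidefinite matrix of trace $k$, and its squared norm is at most $k+k^2$. Finally, $h(Cx)\le C^2h(x)$ for $C\ge1$. ∎

For example, suppose that $G$ is a forest and that three eigenvalues of $\Sigma_\star$ are at most $K\tau$. Then the worst-case local factor is at least $1-\alpha K^2\tau$. The following examples show that the index cannot be lowered much.

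**Theorem 4.** *Let $G$ be any graph that is not complete, and let $r=\nu^=(G)$. There is $c>0$ such that, for every small $\tau$, some instance with $S\succ0$ and active graph $G$ has $\gamma\ge c$ and $h(\lambda_r)\le9\tau/4$. Its weights are $1$ off the diagonal and $d+2$ on the diagonal.*

*Proof:* Let $M$ attain $\nu^=(G)$, and let $A$ be the adjacency matrix of $G$. Set

$$\Sigma_\star=M+\tau\left(I+\tfrac1{2d}A\right),\qquad \Gamma_\star=W\circ\operatorname{sgn}(\Sigma_\star),\qquad S=\Sigma_\star-\tau\Sigma_\star^{-1}+\Gamma_\star .$$

Then $\tau/2\le\lambda_1\le\lambda_r\le3\tau/2$, which gives the bound on $h(\lambda_r)$. Also $S\succ0$, because $\Gamma_\star\succeq3I$ and $\tau\Sigma_\star^{-1}\preceq2I$. The conditions (4) hold. For small $\tau$, the support graph of $\Sigma_\star$ is exactly $G$. Hence the active graph is $G$ and $\mathcal K=\mathcal N$.

The Strong Arnold Property implies $M\ne0$. Let $\mu$ be the smallest positive eigenvalue of $M$, and let $\Pi_\tau$ project onto $\operatorname{span}(v_{r+1},\dots,v_d)$. For $i>r$ and all $j$, we have $\lambda_i\lambda_j\ge\mu\tau/2$. Therefore

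$$\langle X,\mathcal HX\rangle\ge\frac{\mu}{\mu+2}\|\Pi_\tau X\|^2 .$$

As $\tau\to0$, $\Pi_\tau$ tends to the projector $\Pi$ onto the range of $M$. By the Strong Arnold Property, $\|\Pi X\|$ is bounded away from zero on the unit sphere of $\mathcal N$. ∎

Let $k(G)$ be the least $k$ for which some constant $C=C(G)$ gives $\gamma\le C\,h(\lambda_k)$ on all instances $(S,W,\tau)$ with active graph $G$.

**Corollary 5.** *For every graph $G$ that is not complete,*

$$\nu^=(G)+1\le k(G)\le\operatorname{gd}(G)+1\le\operatorname{tw}(G)+2 .$$

*If $G$ is chordal, then $k(G)=\operatorname{tw}(G)+2$. On any class of such graphs, chordal or not, $k(G)$ is bounded if and only if the treewidth is bounded.*

*Proof:* The inequalities follow from Theorems 3 and 4. A chordal graph has a clique of size $\operatorname{tw}(G)+1$. The diagonal matrix with zeros on this clique and ones elsewhere has the Strong Arnold Property, so $\nu^=(G)\ge\operatorname{tw}(G)+1$. Finally, a class of unbounded treewidth contains every planar graph as a minor [18], so $\nu^=$ is unbounded on it. ∎

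## IV. Global Analysis for Banded Data

Theorem 3 concerns the worst starting point near the solution, and a particular starting point may do better. In this section, we bound the trajectory itself. Write

$$R=\mathcal S_W(S),\qquad \widehat\Gamma=\mathcal P_W(S)$$

for the thresholded and the clipped sample covariance. The key observation is that tapering $Z_\star$ gives a nearly optimal dual point that is close to $\widehat\Gamma$.

**Lemma 6.** *Let $T\succeq0$ have unit diagonal and non-negative entries, and let $\Gamma^T=\mathcal P_W(S+T\circ Z_\star)$. Then*

$$g(\Gamma_\star)-g(\Gamma^T)\le\tfrac12\sum_{i,j}(1-T_{ij})R_{ij}^2,\qquad \|\Gamma^T-\widehat\Gamma\|\le\|T\circ Z_\star\|.$$

*Proof:* The second bound holds because $\mathcal P_W$ is nonexpansive. For the first, put $c_0=\tau d(1-\log\tau)$. For $Y\succ0$,

$$-\tau\log\det\Sigma\ge-\langle Y,\Sigma\rangle+\tau\log\det Y+c_0,$$

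with equality when $Y=\tau\Sigma^{-1}$. Substituting this into the definition of $g$ and minimizing over $\Sigma$ gives

$$g(\Gamma)\ge\tfrac12\|S\|^2-\tfrac12\|S+Y-\Gamma\|^2+\tau\log\det Y+c_0,$$

with equality at $(\Gamma,Y)=(\Gamma_\star,Z_\star)$.

Take $\Gamma=\Gamma^T$ and $Y=T\circ Z_\star$. Oppenheim's inequality [19] states that $\det(A\circ B)\ge\det A\prod_iB_{ii}$ for $A,B\succeq0$. It gives $\det Y\ge\det Z_\star>0$, so

$$g(\Gamma_\star)-g(\Gamma^T)\le\tfrac12\|\mathcal S_W(S+Y)\|^2-\tfrac12\|\Sigma_\star\|^2 .$$

Each entry of $S+Y$ is the convex combination $T_{ij}(S+Z_\star)_{ij}+(1-T_{ij})S_{ij}$, and the square of the soft-thresholding function is convex. By (4),

$$[\mathcal S_W(S+Y)]_{ij}^2\le\Sigma_{\star,ij}^2+(1-T_{ij})R_{ij}^2 .$$

Summing over $i,j$ completes the proof. ∎

**Theorem 7.** *Let $\tau\le1$, $W_{ii}=0$ and $S_{ii}\ge0$ for all $i$. Suppose that*

$$\sum_{i,j}\left(1+(i-j)^2\right)R_{ij}^2\le\beta^2d,\qquad \|\Gamma_0-\widehat\Gamma\|\le\beta\sqrt d. \tag{8}$$

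*There is a constant $C$, depending only on $\alpha$ and $\beta$, such that for all $t\ge1$,*

$$\tfrac12\|\Sigma_t-\Sigma_\star\|^2\le\delta_t\le C\,d\,t^{-2/3},\qquad \|Z_t\|^2\le C\,d\,t^{1/3}. \tag{9}$$

*Consequently, with $\xi=\|Z_\star\|^2/d$,*

$$\|\Sigma_t^{-1}-\Sigma_\star^{-1}\|\ge\tfrac12\|\Sigma_\star^{-1}\|\quad\text{for }1\le t\le(\xi/4C)^3 .$$

*Proof:* Taking the inner product of (2) with $\Sigma_\star$ gives

$$\|\Sigma_\star\|^2-\tau d=\langle R,\Sigma_\star\rangle+\langle\widehat\Gamma-\Gamma_\star,\Sigma_\star\rangle\le\|R\|\,\|\Sigma_\star\| .$$

Hence $\|\Sigma_\star\|\le(\beta+1)\sqrt d$. Since $0<Z_{\star,ii}=\Sigma_{\star,ii}-S_{ii}\le\Sigma_{\star,ii}$, it follows that $\sum_iZ_{\star,ii}^2\le(\beta+1)^2d$.

Apply Lemma 6 with $T_{ij}=\exp(-(i-j)^2/\ell^2)$, where $\ell\ge1$. We have $1-T_{ij}\le(i-j)^2/\ell^2$ and $\sum_jT_{ij}^2\le3\ell$. Also $2Z_{\star,ij}^2\le Z_{\star,ii}^2+Z_{\star,jj}^2$. Therefore

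$$g(\Gamma_\star)-g(\Gamma^T)\le\frac{\beta^2d}{2\ell^2},\qquad \|\Gamma^T-\widehat\Gamma\|^2\le3\ell(\beta+1)^2d .$$

For every feasible $\Gamma$, the basic inequality for projected gradient steps [20, Lemma 2.3] reads

$$\|\Gamma_{s+1}-\Gamma\|^2\le\|\Gamma_s-\Gamma\|^2+2\alpha\left(g(\Gamma)-g(\Gamma_{s+1})\right).$$

The choice $\Gamma=\Gamma_s$ shows that $\delta_s$ is non-increasing. Summing over $s<t$ with $\Gamma=\Gamma^T$ gives

$$2\alpha t\,\delta_t+\|\Gamma_t-\Gamma^T\|^2\le\|\Gamma_0-\Gamma^T\|^2+\alpha t\beta^2d/\ell^2 .$$

With $\ell=t^{1/3}$, the right side is $O(d\,t^{1/3})$. Together with (5), this proves the first part of (9). It also gives $\|\Gamma_t-\widehat\Gamma\|^2=O(d\,t^{1/3})$.

By (2) and $\langle\Sigma_t,Z_t\rangle=\tau d$,

$$\|\Sigma_t\|^2+\|Z_t\|^2=\|R+\widehat\Gamma-\Gamma_t\|^2+2\tau d,$$

which proves the second part of (9). In the stated range of $t$, it yields $\|Z_t\|\le\frac12\|Z_\star\|$. ∎

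When $Z_\star$ has diagonal entries of order one, $\xi$ is a correlation length: it measures how many entries per row of $Z_\star$ are of order one. Thus, under (8), the cost of approximating the inverse is at least cubic in this length.

**Remark 1** (Initialization). The second condition in (8) holds after one step from the usual starting points. From the dual point with $\Sigma(\Gamma)=\operatorname{diag}(S)$, one step of any size gives exactly $\widehat\Gamma$. The starting point printed in [3, Algorithm 1] has the opposite sign, and satisfies $\Gamma-S\preceq\operatorname{diag}(S)$ when $S\succeq0$. From there, one step with $\alpha=1$ gives $\mathcal P_W(S+Z)$ with $\|Z\|_2\le\max_iS_{ii}+\sqrt\tau$.

## V. A Hard Statistical Model

### A. The model and its estimator

Let $\Sigma^\circ$ be the symmetric Toeplitz matrix with first row

$$(1,\ -0.565,\ 0.04,\ 0.04,\ 0,\dots,0).$$

Since $1-\cos j\omega\le j^2(1-\cos\omega)$, its symbol is at least $0.03+0.09(1-\cos\omega)$. Thus $\Sigma^\circ$ is the covariance of a moving average of order three, and its eigenvalues lie in $[0.03,2.29]$ for every $d$. In this section we assume

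$$W_{ii}=0,\qquad W_{ij}=0.06\ \ (i\ne j),\qquad \tau\le10^{-4},\qquad \max_{i,j}|S_{ij}-\Sigma^\circ_{ij}|\le10^{-3}. \tag{10}$$

These weights and the value $\tau=10^{-4}$ are among those tested in [3]. For $n$ independent samples from $N(0,\Sigma^\circ)$, the last condition fails with probability at most $Cd^2e^{-cn}$ [1, Lemma A.3]. It therefore holds with probability at least $1-1/d$ once $n$ exceeds a constant multiple of $\log d$.

Under (10), $R$ is tridiagonal, with $R_{i,i+1}=-r_i$ and $r_i\in[0.504,0.506]$. The first condition in (8) holds with $\beta=2$.

**Lemma 8.** *Assume (10) and $d\ge252$. Then $\Sigma_\star$ is tridiagonal and $G$ is a path. There are absolute constants $m,c,C>0$ such that $m\le Z_{\star,ii}<0.0185$ for all $i$, and*

$$\lambda_j\ge c\left(\frac{j-1}{d}\right)^2\ \text{ for all }j,\qquad \lambda_1\ge c\tau^2,\qquad \lambda_3\le C(\tau^2+d^{-2}).$$

*Proof:* Let $\Sigma$ minimize (1) over tridiagonal matrices. Put $Z=\tau\Sigma^{-1}$, $z_i=Z_{ii}$ and $\phi_i=\sqrt{z_i}$. The equation $\Sigma=\mathcal S_W(S+Z)$ holds on the three central diagonals.

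*a) Signs:* Flipping the sign of $\Sigma_{i,i+1}$ preserves the spectrum and the penalty. Since $S_{i,i+1}<0$, optimality forces $\Sigma_{i,i+1}\le0$. Equality would give $Z_{i,i+1}=0$ and then $\Sigma_{i,i+1}=-r_i$, a contradiction. Hence

$$\Sigma_{ii}=S_{ii}+z_i,\qquad q_i:=-\Sigma_{i,i+1}=r_i-Z_{i,i+1}>0 .$$

*b) A ground-state representation:* As $Z^{-1}$ is tridiagonal, $Z$ is the covariance of a Gaussian Markov chain. Let $\rho_i=Z_{i,i+1}/(\phi_i\phi_{i+1})$ and write $x_i=\phi_iy_i$. Factorizing the density of the chain gives

$$x^\top\Sigma x=\tau y_1^2+\tau\sum_{i<d}\frac{(y_{i+1}-\rho_iy_i)^2}{1-\rho_i^2}.$$

Comparing the coefficients of $y_iy_{i+1}$ shows that

$$q_i\phi_i\phi_{i+1}=\frac{\tau\rho_i}{1-\rho_i^2}, \tag{11}$$

so $0<\rho_i<1$. With $\rho_0=\rho_d=0$, rearranging gives

$$x^\top\Sigma x=\sum_{i<d}q_i\phi_i\phi_{i+1}(y_{i+1}-y_i)^2+\tau\sum_ip_iy_i^2, \tag{12}$$

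$$p_i=\frac12\left(\frac{1-\rho_{i-1}}{1+\rho_{i-1}}+\frac{1-\rho_i}{1+\rho_i}\right)\in(0,1).$$

Differentiating (12) at $y=(1,\dots,1)$ yields

$$\phi_i(\Sigma\phi)_i=\tau p_i\in(0,\tau). \tag{13}$$

*c) Upper bound on $z_i$:* At an index that maximizes $\phi_i$, (13) and $q_j\le0.506$ give

$$10^{-4}\ge\tau\ge z_i(0.999+z_i-1.012).$$

Thus all $z_i<0.0185$. For $|i-j|\ge2$, it follows that $|S_{ij}+Z_{ij}|<0.041+0.0185<0.06$. So (4) holds in every entry, $\Sigma=\Sigma_\star$, and $G$ is a path. Moreover, $q_i>0.48$ and $\Sigma_{ii}<1.02$.

*d) Lower bound on $z_i$:* Take $252$ consecutive indices, and let $\bar z$ be the largest $z_i$ among them. Testing $\Sigma\succ0$ on their indicator vector gives

$$0<252(1.001+\bar z)-502(0.504-\bar z)\le252(3\bar z-0.003),$$

so $\bar z>0.001$. By (13), $(\Sigma\phi)_i>0$, which implies $\phi_i\ge0.47\,\phi_{i\pm1}$. Hence every $z_i$ is at least $m=0.001\cdot0.47^{502}$.

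*e) Eigenvalues:* We now have $m\|y\|^2\le\|x\|^2\le\|y\|^2$ and $0.48m\le q_i\phi_i\phi_{i+1}\le1$. The path Laplacian has eigenvalues $4\sin^2(\pi(j-1)/2d)\ge4((j-1)/d)^2$. The first bound follows from (12) and the Courant–Fischer theorem.

By (11), for $1\le i<d$,

$$\frac{2\tau}{9}\le\frac{1-\rho_i}{1+\rho_i}\le\frac{\tau}{0.48m}.$$

Indeed, the middle term equals $\tau\rho_i/((1+\rho_i)^2q_i\phi_i\phi_{i+1})$. This gives the right inequality, and the left one when $\rho_i\ge1/2$; for $\rho_i<1/2$ the middle term exceeds $1/3$.

Thus all $p_i\ge2\tau/9$, and (12) gives $\lambda_1\ge2\tau^2/9$. Also $p_i\le C\tau$ for $1<i<d$. Testing (12) on the span of $y_i=\sin(\pi j(i-1)/(d-1))$, $j=1,2,3$, which vanish at both endpoints, gives the bound on $\lambda_3$. ∎

### B. Sharp convergence rates

**Theorem 9.** *Assume (10) and $\|\Gamma_0-\widehat\Gamma\|\le2\sqrt d$, and put $D=\min\{d,1/\tau\}$. There are constants $c,C>0$, depending only on $\alpha$, for which the following hold.*

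1. *For $C\le t\le cD^3$,*
$$c\,t^{-2/3}\le\delta_t/d\le C\,t^{-2/3},\qquad \|\Sigma_t-\Sigma_\star\|_2\ge c\,t^{-2/3}.$$
2. *For $1\le t\le cD^3$, we have $\|\Sigma_t^{-1}-\Sigma_\star^{-1}\|\ge\frac12\|\Sigma_\star^{-1}\|$.*
3. *For $1\le t\le cD^3$, some sparse iterate $\Psi_s$ with $t\le s\le Ct$ has a negative eigenvalue.*
4. *If $d\ge1/\tau$, then $c\tau^3\le\gamma\le C\tau^3$.*
5. *If $1/\tau\le d\le2/\tau$ and $0<\varepsilon<1$, then $\|\Sigma_t^{-1}-\Sigma_\star^{-1}\|\le\varepsilon\|\Sigma_\star^{-1}\|$ for all $t\ge C\tau^{-3}\log(2/\varepsilon)$.*

*Proof:* In parts 1–3, decreasing $c$ lets us assume that $D$ exceeds any given constant. In parts 4 and 5, $d\ge10^4$. So Lemma 8 and Theorem 7 apply.

Let $\zeta_1(t)\ge\dots\ge\zeta_d(t)$ be the eigenvalues of $Z_t$. The idea is that $Z_t$ must have trace of order $d$, while its leading eigenvalues grow too slowly to carry that trace.

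Since $\Gamma_t$ has zero diagonal, (2) and (9) give a constant $t_0$ such that

$$\operatorname{tr}Z_t=\operatorname{tr}Z_\star+\operatorname{tr}(\Sigma_t-\Sigma_\star)\ge md-\sqrt{2d\,\delta_t}\ge md/2\qquad(t\ge t_0).$$

Next, the trace inequality $\operatorname{tr}(Z_t\Sigma_\star)\ge\sum_j\zeta_j(t)\lambda_j$ and the bound $x-1-\log x\ge(x/2-1)_+$ turn (5) into

$$\sum_j\left(\tfrac12\lambda_j\zeta_j(t)-\tau\right)_+\le\delta_t .$$

For $\theta\in[1/d,1]$, let $J=\lceil\theta d\rceil\le2\theta d$. By Lemma 8, $\lambda_j\ge c\theta^2$ for $j>J$, and $\sum_{j>J}1/\lambda_j\le Cd/\theta$. Bounding each $\zeta_j(t)$ with $j>J$ by $2\tau/\lambda_j+2(\frac12\lambda_j\zeta_j(t)-\tau)_+/\lambda_j$, we obtain

$$\frac m2\le\frac1d\sum_{j\le J}\zeta_j(t)+C_1\frac\tau\theta+C_1\frac{\delta_t}{d\,\theta^2}\qquad(t\ge t_0). \tag{14}$$

On the other hand, Cauchy–Schwarz and (9) give

$$\frac1d\sum_{j\le J}\zeta_j(t)\le C_2\sqrt{\theta\,t^{1/3}}\qquad(t\ge1). \tag{15}$$

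*Part 1:* The upper bound is in (9). Take $\theta=\epsilon t^{-1/3}$, where the constant $\epsilon\le1/4$ satisfies $C_2\sqrt\epsilon\le m/8$. If $t\le cD^3$ with $c$ small, then $\theta\ge1/d$ and $C_1\tau/\theta\le m/8$. Now (14) and (15) force $\delta_t\ge md\,\theta^2/(4C_1)$.

Suppose that $\|\Sigma_t-\Sigma_\star\|_2\le\lambda_{J+1}/2$. By Weyl's inequality, $\zeta_j(t)\le2\tau/\lambda_j$ for all $j>J$. Then (14) holds without its last term, which gives the contradiction $m/2\le m/4$. Hence $\|\Sigma_t-\Sigma_\star\|_2>\lambda_{J+1}/2\ge c\theta^2/2$.

*Part 2:* Splitting $\operatorname{tr}Z_\star$ in the same way gives $m\le\sqrt{2\theta\xi}+C_1\tau/\theta$. Take $\theta=A/D$ with $A=\max\{1,2C_1/m\}$. Then $\xi\ge m^2D/(8A)$, and the claim follows from Theorem 7.

*Part 3:* Suppose that $\Psi_s\succeq0$. By (2) and (3),

$$Z_{s+1}-\tau Z_{s+1}^{-1}=\Gamma_{s+1}-S=Z_s-(1-\alpha)\Sigma_s-\alpha\Psi_s\preceq Z_s .$$

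Thus $\zeta_j(s+1)-\tau/\zeta_j(s+1)\le\zeta_j(s)$ for each $j$. Multiplying by $\zeta_j(s+1)$ and using $2xy\le x^2+y^2$ gives

$$\zeta_j(s+1)^2\le\zeta_j(s)^2+2\tau .$$

If $\Psi_s\succeq0$ for all $t\le s<u=Kt$, then $\zeta_j(u)\le\zeta_j(t)+\sqrt{2\tau u}$. Apply (14) at time $u$ with $\theta=Au^{-1/3}$, use (15) at time $t$, and bound $\delta_u$ by (9). This gives

$$\frac m2\le C_2\sqrt{AK^{-1/3}}+2A\sqrt{2\tau u^{1/3}}+\frac{C_1\tau u^{1/3}}{A}+\frac{C_3}{A^2}.$$

Choose the constants in three steps.

- Choose $A\ge1$ so that the last term is at most $m/8$.
- Choose an integer $K\ge\max\{A^3,t_0\}$ so that the first term is at most $m/8$.
- Choose $c$ so that $t\le cD^3$ implies $\theta\ge1/d$ and makes the sum of the two middle terms at most $m/8$. This is possible because $u^{1/3}\le(cK)^{1/3}D$.

The right side is then at most $3m/8$, a contradiction.

*Part 4:* A path has treewidth one. Theorem 3 gives $h(\lambda_1)\le\gamma\le h(\lambda_3)$, and both sides are of order $\tau^3$ by Lemma 8.

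*Part 5:* We have $m^2d\le\|Z_\star\|^2\le(\tau/\lambda_1)\operatorname{tr}Z_\star\le Cd/\tau$. By (4),

$$\|E_0\|\le2\sqrt d+\|Z_\star\|\le C\|Z_\star\| .$$

For $d\le2/\tau$, both $1/h(\lambda_1)$ and $\|E_0\|/\lambda_1$ are therefore $O(\tau^{-3})$. Lemma 1 completes the proof. ∎

For $1/\tau\le d\le2/\tau$, parts 2 and 5 show that $\Theta(\tau^{-3})$ iterations are necessary and sufficient to compute $\Sigma_\star^{-1}$ to any fixed relative error below $1/2$. So the dependence on $h(\lambda_1)$ in Lemma 1 is attained on typical samples from this model, and not only at specially chosen starting points.

**Remark 2** (Comparison with AL-ADM). In [3], dropping the augmented term is presented as an advantage over AL-ADM, the alternating direction method of multipliers. In the present model the worst-case local rates are ordered the other way.

To see this, replace $-\tau\log x$ for $x<\lambda_1/2$ by its quadratic Taylor polynomial at $\lambda_1/2$. This makes $f$ smooth with constant $L=1+4\tau/\lambda_1^2$. It does not change the late iterates of AL-ADM, since they converge to $\Sigma_\star$. By [21, Corollary 2], AL-ADM with penalty $\sqrt L$ then converges with factor at most $1-1/(1+\sqrt L)$. For $d\ge1/\tau$ this is $1-\Omega(\tau^{3/2})$, whereas LAL-ADM has factor $1-\Theta(\tau^3)$.

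**Remark 3** (Scope). Theorem 9 identifies exponents. Its constants are far too weak to predict iteration counts at $\tau=10^{-4}$. The threshold in (10) is fixed rather than tuned to the sample size, and it is the bias of thresholding that makes the barrier necessary. This does not conflict with the fast convergence observed in [3]. In the three models tested there, the thresholded population matrix remains positive definite: this is immediate for the block model, and follows from Pólya's criterion for the other two.

## VI. Conclusions

This paper shows how far the linear rate of the dual proximal gradient method can be improved for constant steps $\alpha\le1$. The factor $1-\alpha a^2/(b^2+\tau)$ of [3] can be sharpened locally to $1-\alpha h(\lambda_1)$. When the active graph is not complete, no bound valid for all nearby starting points can beat $1-\alpha h(\lambda_{w+2})$. For banded data and natural starting points, the method has a dimension-free $t^{-2/3}$ rate, which is sharp in a simple Gaussian model where approximating the inverse takes $\Omega(\min\{d,1/\tau\}^3)$ iterations. These lower bounds concern this algorithm only. Two questions remain open: whether $k(G)=\operatorname{gd}(G)+1$ for every graph that is not complete, and whether a line search with unbounded steps can avoid the cubic slowdown.
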